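# EVALUATING FIT WITH A DIRICHLET PROCESS: THE LIMIT LAW OF THE HELLINGER DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngom and Emilion showed, under tail conditions, that the Dirichlet process posterior of the Hellinger discrimination to a fixed discrete distribution is consistent. We determine the limit law of this posterior, in total variation and without tail conditions. The fixed distribution may be replaced by any family with a well-separated closest point, however large or irregular. The limit involves a Gaussian term, a deterministic drift and a non-Gaussian term due to the prior. This gives a necessary and sufficient condition for the Bernstein–von Mises property. For a correctly specified model with infinite support we obtain a second limit theorem, on a smaller scale.

*Key words and phrases.* Dirichlet process, Hellinger distance, goodness of fit, Bernstein–von Mises theorem.

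## 1. Introduction

A Bayesian can assess a model by embedding it in a larger class and computing the posterior of its distance to the sampling distribution. This idea of Carota, Parmigiani and Polson [4] was developed by Viele [20] for Kullback–Leibler information, and by Ngom and Emilion [12] for the Hellinger discrimination $H$. The main result of [12], Theorem 4.2, states that the posterior of $H(P,D)$ concentrates at $H(P_0,D)$, under summability conditions on the true distribution $P_0=(p_i)$ and the prior mean $Q=(q_i)$.

Consistency without these conditions already follows from Varron [18]. He also proved a Bernstein–von Mises theorem for $P$ in $\ell^1$ when $\sum\sqrt{p_i}$ and $\sum\sqrt{q_i}$ are finite. That theorem does not pass to $H$, as Section 5 shows. Boucheron and Gassiat [2] treated growing truncations of a discrete distribution and deduced results for entropies. Castillo and Rousseau [5] and Rosa [15] gave sufficient conditions for smooth functionals, and Hosseini and Zarepour [8] studied a posterior chi-squared distance for binned data. On the frequentist side, Simpson [16] studied minimum Hellinger distance estimators in smooth count models, and Sreekumar, Goldfeld and Kato [17] developed a delta method for divergences. Pietrzak et al. [14] proved central limit theorems for Rényi entropies and divergences when all expected cell counts diverge, and noticed a deterministic shift in simulations outside their hypotheses.

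We find the limit law whether or not the usual no-bias conditions hold. For example, for a single distribution $D=(d_i)$ and a fully supported $P_0\ne D$, the Bernstein–von Mises property holds **if and only if**
$$
\sum_{i:\ x/2<p_i\le x}\sqrt{d_i}\longrightarrow0\qquad(x\to0).\tag{1}
$$

Three ideas in the proofs are borrowed. Linearizing a supremum around its expectation by the Efron–Stein inequality is the method of del Barrio and Loubes [6] for transport costs. Total variation convergence comes from Stein's method [13], which Rosa [15] has applied to posteriors. Poissonization of sums over cells is classical [10, 11]. The main new tool is a dimension-free variance inequality, Lemma 3.3.

Section 2 fixes the notation and Section 3 gives finite-sample bounds. Section 4 contains the limit theorems, Section 5 gives examples, and Section 6 concludes.

## 2. Method

The sample space is countably infinite and is labelled by integers. Norms and inner products are those of $\ell^2$. For a nonempty family $\mathcal D$ of distributions, put
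$$
H(P,D)=\|\sqrt P-\sqrt D\|^2,\qquad h(P)=\inf_{D\in\mathcal D}H(P,D),\qquad h_0=h(P_0).
$$
The observations $X_1,X_2,\dots$ are i.i.d. from $P_0$, whose support is $S$. Let $K_n=\sum_i\min(1,np_i)$. Then $K_n=o(n)$, and $K_n\to\infty$ if $S$ is infinite.

Write $u=\sqrt{P_0}$, $T=\{\sqrt D:D\in\mathcal D\}$ and
$$
F(y)=\sup_{t\in T}\langle t,y\rangle,\qquad \rho=F(u).
$$
The function $F$ is convex, positively homogeneous and 1-Lipschitz, and $h(P)=2-2F(\sqrt P)$.

Let $\tau(y)$ be the maximizer of $\langle\cdot,y\rangle$ of least norm in the closed convex hull $\bar T$ of $T$. The map $\tau$ is Borel, because $\tau(y)$ is the limit as $k\to\infty$ of the projection of $ky$ on $\bar T$. It satisfies $\tau_i\ge0$, $\|\tau\|\le1$, $\tau(cy)=\tau(y)$ for $c>0$, and
$$
\langle\tau(y),z-y\rangle\le F(z)-F(y)\le\langle\tau(z),z-y\rangle.\tag{2}
$$

Our basic condition is that the closest point is well separated.

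**(C1)** There is $D^*=(d_i)\in\mathcal D$ such that $H(D_k,D^*)\to0$ whenever $D_k\in\mathcal D$ and $H(P_0,D_k)\to h_0$.

This is automatic in the setting of [12, Theorem 4.2], where $\mathcal D$ has one element. It also holds if $P_0\in\mathcal D$, or if $\mathcal D$ is compact with a unique closest point. Under (C1), put $t^*=\sqrt{D^*}$, $r_i=\sqrt{d_i/p_i}$ for $i\in S$, and
$$
\psi(i)=\rho-r_i,\qquad \sigma^2=D^*(S)-\rho^2,\qquad \Delta_n=n^{-1/2}\sum_{j\le n}\psi(X_j).
$$
Under $P_0$, the function $\psi$ has mean $0$ and variance $\sigma^2$.

Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables. The Gaussian width $w(\mathcal A)$ of $\mathcal A\subset\ell^2$ is the supremum of $\mathbb E\max_{v\in\mathcal A'}|\sum v_iZ_i|$ over finite $\mathcal A'\subset\mathcal A$. Put $T_\delta=\{t\in T:\|t-t^*\|\le\delta\}$. The next two conditions are assumed only where stated.

**(C2)** $w(T_\delta-t^*)\to0$ as $\delta\to0$.

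**(C3)** For some $\delta>0$, the set $\mathcal E=\{(t-t^*)/\|t-t^*\|:t\in T_\delta,\ t\ne t^*\}$ has finite width.

Both are trivial for a single distribution, with suprema over an empty $\mathcal E$ taken to be $0$. By Dudley's inequality [19], (C2) holds if some $T_\delta$ has a finite entropy integral. Likewise (C3) holds if, near $t^*$, the set $T$ lies in a finite-dimensional embedded $C^2$ submanifold of $\ell^2$. Indeed, polar coordinates then place $\mathcal E$ in a Lipschitz image of a compact Euclidean set.

Finally, let $E_1,E_2,\dots$ be independent standard exponential variables and let $\nu_\lambda$ be an independent Poisson$(\lambda)$ variable. Define
$$
\Omega_\lambda=E_1+\dots+E_{\nu_\lambda},\qquad \beta(\lambda)=\sqrt\lambda-\mathbb E\sqrt{\Omega_\lambda}\ge0,\qquad \beta_n=(\beta(np_i))_i,
$$
$$
B_n=\inf_{D\in\mathcal D}\Big\{\sqrt n\,\big(H(P_0,D)-h_0\big)+2\sum_i\sqrt{D(i)}\,\beta(np_i)\Big\}.
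$$
With $z_n=\sqrt n\,u-\beta_n$, this reads
$$
B_n=2\big(\sqrt n\rho-F(z_n)\big).\tag{3}
$$

## 3. Dirichlet Processes

The prior is the Dirichlet process with base measure $\gamma Q$, where $Q$ is any distribution and $\gamma\ge0$. The case $\gamma=0$ is the Bayesian bootstrap. If $N=(N_i)$ is the vector of cell counts, the posterior $\Pi_n$ is the Dirichlet process with parameters $N_i+\gamma q_i$ [7].

Let $A_i$ be gamma variables with shapes $\gamma q_i$ and scale one, independent of each other and of everything else. Shape zero means $A_i=0$. Put
$$
U_i^{(m)}=\Big(\sum_{j\le m}E_j1\{X_j=i\}\Big)^{1/2},\qquad Y_i^{(m)}=\big(A_i+(U_i^{(m)})^2\big)^{1/2},
$$
and write $U=U^{(n)}$, $Y=Y^{(n)}$ and $W=U-\mathbb EU$. Define $P$ by $\sqrt P=Y/\|Y\|$. Given the data, $P$ has law $\Pi_n$. The variable $\|Y\|^2$ is gamma with shape $n+\gamma$ and is independent of $P$ and the data jointly. In particular $\|Y\|=\sqrt n+O_P(1)$. Unconditional probabilities refer to the joint law of all these variables.

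We use two standard inequalities.

* *Efron–Stein* [3]. If $V$ is a square-integrable function of countably many independent variables, and $V_j$ does not depend on the $j$th of them, then $\operatorname{Var}V\le\sum_j\mathbb E(V-V_j)^2$.
* *Gamma Poincaré inequality* [1]. If $G$ is gamma with scale one and any shape, and $f$ is Lipschitz, then $\operatorname{Var}f(\sqrt G)\le\frac14\mathbb Ef'(\sqrt G)^2$.

For shape $a$, write $g(a)=\mathbb E\sqrt G=\Gamma(a+\frac12)/\Gamma(a)$. The second inequality gives $a-\frac14\le g(a)^2\le a$. Since $g(a)g(a+\frac12)=a$, it follows that $g(a)\le2a$. Stirling's formula gives $a-g(a)^2\to\frac14$ as $a\to\infty$.

**Lemma 3.1.** *(a) Let $G=\Omega_\lambda$, or let $G=(U_i^{(m)})^2$ with $\lambda=mp_i$. Then*
$$
\Pr(|\sqrt G-\sqrt\lambda|\ge x)\le2e^{-x^2},\qquad \mathbb E(\sqrt G-\sqrt\lambda)^2\le2\min(1,\lambda).
$$
*(b) If $G$ is gamma with shape $a\ge0$ and $E$ is an independent standard exponential variable, then $\mathbb E(\sqrt{G+E}-\sqrt G)^2\le2/(a+2)$. Consequently*
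$$
\mathbb E\big[(U_i^{(m+1)}-U_i^{(m)})^2\mid X_{m+1}=i\big]\le\min\Big(1,\frac2{(m+1)p_i}\Big).\tag{4}
$$

**Proof.** (a) Assume $\lambda>0$. In both cases $\mathbb Ee^{sG}\le\exp(\lambda s/(1-s))$ for $s<1$. Chernoff's bound with $s=1-\sqrt\lambda/y$ bounds the tail of $\sqrt G$ beyond $y$, on either side of $\sqrt\lambda$, by $e^{-(y-\sqrt\lambda)^2}$. Integrating, the second moment is at most $2$. It is also at most $\mathbb EG+\lambda=2\lambda$.

(b) The square is at most $(G+E)\{E/(G+E)\}^2$. The two factors are independent, with means $a+1$ and $2/((a+1)(a+2))$. For (4), use $\mathbb E(M+1)^{-1}\le1/((m+1)p)$ when $M$ is binomial$(m,p)$. ∎

In particular $\|\beta_n\|^2\le2K_n$. Put $\zeta_\lambda=(\sqrt{\Omega_\lambda}-\sqrt\lambda)^2$ and
$$
\mu(\lambda)=\mathbb E\zeta_\lambda=2\sqrt\lambda\,\beta(\lambda),\quad v(\lambda)=\mathbb E\operatorname{Var}(\zeta_\lambda\mid\nu_\lambda),\quad s(\lambda)=\operatorname{Var}\mathbb E(\zeta_\lambda\mid\nu_\lambda).
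$$

**Lemma 3.2.** *As $\lambda\to\infty$, $(\mu,v,s)\to(\frac12,\frac38,\frac18)$. On $(0,\infty)$, each of the three functions is $\asymp\min(1,\lambda)$, so that $\beta(\lambda)\asymp\min(\lambda^{1/2},\lambda^{-1/2})$. Also $\mathbb E\zeta_\lambda^k\le C_k\min(1,\lambda)$ for $k\ge1$.*

**Proof.** Each moment of $\zeta_\lambda$ is bounded in $\lambda$, by Lemma 3.1. As $\lambda\to\infty$, the central limit theorem gives $\zeta_\lambda\Rightarrow Z^2/2$ and
$$
\mathbb E(\zeta_\lambda\mid\nu_\lambda)=(g(\nu_\lambda)-\sqrt\lambda)^2+\nu_\lambda-g(\nu_\lambda)^2\Rightarrow(Z^2+1)/4.
$$
The three limits follow.

Now let $\lambda\to0$. On $\{\nu_\lambda=0\}$ we have $\zeta_\lambda=\lambda$. On $\{\nu_\lambda=1\}$, which has probability $\sim\lambda$, we have $\zeta_\lambda=(\sqrt{E_1}-\sqrt\lambda)^2$. The remaining event contributes $O(\lambda^2)$ to each moment. Hence $\mu\sim2\lambda$, $v\sim\lambda$, $s\sim\lambda$ and $\mathbb E\zeta_\lambda^k=O(\lambda)$. Since $\mu,v,s$ are continuous and positive on $(0,\infty)$, the lemma follows. ∎

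**Lemma 3.3.** *Let $t\in\ell^2$ have nonnegative coordinates. Put $R(y)=F(y)-\langle t,y\rangle$ and $\eta_m^2=\mathbb E\|\tau(Y^{(m)})-t\|^2$. Then*
$$
\operatorname{Var}(R(Y)\mid N)\le\tfrac14\mathbb E\big[\|\tau(Y)-t\|^2\mid N\big],\qquad \operatorname{Var}R(Y)\le\tfrac94\eta_n^2+2\|t\|\eta_{n-1}.
$$

**Proof.** By (2), the derivative of $R$ in the $i$th coordinate is $\tau_i-t_i$ almost everywhere on every line in that direction. Given $N$, the $Y_i^2$ are independent gamma variables. The Efron–Stein and Poincaré inequalities give the first bound.

For a count vector $M$, let $\mathbb E_M$ denote expectation when the $Y_i^2$ are independent gamma variables with shapes $M_i+\gamma q_i$. Put
$$
\phi(M)=\mathbb E_MR(Y),\qquad f_i(M)=\mathbb E_M(\tau_i(Y)-t_i)^2.
$$
Adding an independent exponential variable to $Y_i^2$ gives a vector $Y'=Y+Je_i$ corresponding to the counts $M+e_i$, where $e_i$ is the $i$th unit vector. By (2),
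$$
|R(Y')-R(Y)|\le J\max\{(\tau_i(Y')-t_i)_+,\ (t_i-\tau_i(Y))_+\}.
$$
Since $\tau_i\ge0$, we have $(t_i-\tau_i)_+^2\le t_i|\tau_i-t_i|$. Cauchy–Schwarz and Lemma 3.1(b) therefore give
$$
(\phi(M+e_i)-\phi(M))^2\le\frac2{M_i+2}\big\{f_i(M+e_i)+t_if_i(M)^{1/2}\big\}.\tag{5}
$$

Now let $M$ be the counts of the first $n-1$ observations. By Efron–Stein,
$$
\operatorname{Var}\phi(N)\le\sum_inp_i\,\mathbb E(\phi(M+e_i)-\phi(M))^2.
$$
For every nonnegative function $k$ we have $np_i\mathbb Ek(M+e_i)=\mathbb E[N_ik(N)]$. So the first term of (5) contributes
$$
\sum_i\mathbb E\Big[\frac{2N_i}{N_i+1}f_i(N)\Big]\le2\eta_n^2.
$$
For the second term, note that $\mathbb E(M_i+2)^{-2}\le\mathbb E\{(M_i+1)(M_i+2)\}^{-1}\le(np_i)^{-2}$. By Cauchy–Schwarz, this term contributes at most
$$
2\sum_it_i(\mathbb Ef_i(M))^{1/2}\le2\|t\|\eta_{n-1}.
$$
Adding the expected conditional variance completes the proof. ∎

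Taking $t=0$, $\gamma=0$ and a one-point family, we obtain
$$
\operatorname{Var}\langle a,U\rangle\le\tfrac94\|a\|^2\qquad\text{for nonnegative }a\in\ell^2.\tag{6}
$$

**Theorem 3.4.** *For all $\mathcal D,P_0,Q,\gamma$ and $n\ge1$,*
$$
\operatorname{Var}(h(P)\mid N)\le\frac1{n+\gamma},\qquad \operatorname{Var}h(P)\le\frac9{n+\gamma},
$$
$$
\mathbb E\big(\sqrt{h(P)}-\sqrt{h_0}\big)^2\le\mathbb EH(P,P_0)\le\frac{3K_n+2\gamma}n.
$$

**Proof.** The factors of $F(Y)=\|Y\|F(\sqrt P)$ are independent. Hence $\operatorname{Var}F(Y)\ge(n+\gamma)\operatorname{Var}F(\sqrt P)$, both unconditionally and given $N$. Lemma 3.3 with $t=0$ gives the variance bounds.

Next, $\sqrt h$ is a distance to a set, so it is 1-Lipschitz in $\sqrt P$. With $\Psi(y)=\|y-\sqrt nu\|^2$, expanding the squares gives
$$
\sqrt n\,\|Y\|\,H(P,P_0)=\Psi(Y)-(\|Y\|-\sqrt n)^2.\tag{7}
$$
Since $Y_i\ge U_i$, we have $\Psi(Y)\le\Psi(U)+\sum A_i$. Lemma 3.1 then gives $\mathbb E\Psi(Y)\le2K_n+\gamma$. Take expectations in (7), using independence and $\mathbb E\|Y\|\ge\sqrt{3n/4}$. ∎

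## 4. Main results

We first show that, apart from its expectation, $F(U)$ behaves as if the family consisted of its closest point. Under (C1), define
$$
b_n=2\big(\sqrt n\rho-\mathbb EF(U)\big),\qquad \xi=\sum_{i\notin S}\sqrt{d_iA_i},\qquad L_n=n^{-1/2}\sum_{j\le n}(E_j-1)\psi(X_j).
$$
The number $b_n$ does not depend on the prior. The variable $\xi$ is independent of the data, and $\mathbb E\xi^2\le\gamma$.

**Lemma 4.1.** *Assume (C1).*

*(a) As $y\to u$, $\tau(y)\to t^*$. For each $\delta>0$ and all $y$ sufficiently near $u$, the supremum defining $F(y)$ may be restricted to $T_\delta$.*

*(b) $F(U)=\mathbb EF(U)+\langle t^*,W\rangle+o_P(1)$ and $F(Y)=F(U)+\xi+o_P(1)$.*

**Proof.** (a) Given $\varepsilon>0$, (C1) provides a constant $C$ such that
$$
\|t-t^*\|\le\varepsilon+C(\rho-\langle t,u\rangle)\qquad(t\in T).
$$
By convexity and continuity this extends to $\bar T$. If $t\in\bar T$ and $\langle t,y\rangle\ge\langle t^*,y\rangle$, then
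$$
\rho-\langle t,u\rangle\le\langle t^*-t,u-y\rangle\le2\|y-u\|.
$$
Thus $\|t-t^*\|\le\varepsilon+2C\|y-u\|$, which proves both claims.

(b) Both $U/\sqrt n$ and $Y/\sqrt n$ tend to $u$ in probability. So $\tau(U)$ and $\tau(Y)$ tend to $t^*$ in probability and, being bounded, in mean square. Lemma 3.3 with $\gamma=0$ and $t=t^*$ gives the first claim.

We have $0\le Y_i-U_i\le\sqrt{A_i}$, with equality on the right for $i\notin S$. For $i\in S$ the difference tends to zero almost surely. Since $\sum A_i<\infty$, it follows that $Y-U\to(\sqrt{A_i}1\{i\notin S\})_i$ in $\ell^2$ almost surely. Now apply (2). ∎

By (a) and (2), $F$ is Fréchet differentiable at $u$ with gradient $t^*$. Hence $\psi$ is the efficient influence function of $h$. For $\sigma>0$, we say that the *Bernstein–von Mises property* holds if the posterior law of $\sqrt n(h(P)-h_0)-\Delta_n$ converges weakly to $N(0,\sigma^2)$, in probability.

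**Theorem 4.2.** *Let $P_0$, $Q$ and $\gamma$ be arbitrary, and let $\mathcal D$ be any family satisfying (C1).*

*(i) We have*
$$
\sqrt n\,(h(P)-h_0)=b_n+\Delta_n+L_n-2\xi+o_P(1).\tag{8}
$$
*If $\sigma>0$, then, with $Z$ independent of $\xi$,*
$$
\mathbb E\sup_{\mathcal B\ \mathrm{Borel}}\Big|\Pi_n\big(\sqrt n(h(P)-h_0)-\Delta_n-b_n\in\mathcal B\big)-\Pr(\sigma Z-2\xi\in\mathcal B)\Big|\to0.\tag{9}
$$

*(ii) If $\sigma>0$, the Bernstein–von Mises property holds if and only if $b_n\to0$ and $\gamma q_id_i=0$ for every $i\notin S$. It then holds in total variation.*

*(iii) In all cases $b_n\le B_n+o(1)$. Under (C2), $b_n=B_n+o(1)$. If $\mathcal D$ is convex, then $\liminf b_n\ge0$.*

The proof consists of three propositions and a lemma.

**Proposition 4.3.** *Expansion (8) holds.*

**Proof.** Fix $i\in S$. By the delta method,
$$
U_i-\sqrt{np_i}=\frac{U_i^2-np_i}{2\sqrt{np_i}}+o_P(1).
$$
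The left side has a centred normal limit and is bounded in $L^2$. Therefore
$$
\mathbb EU_i-\sqrt{np_i}\to0.\tag{10}
$$
We claim that
$$
\langle t^*,W\rangle=\frac1{2\sqrt n}\sum_{j\le n}(E_jr_{X_j}-\rho)+o_P(1).
$$
For fixed $k$, the contributions of the cells $i\le k$ to the two sides agree up to $o_P(1)$. The contributions of the other cells are centred. Their variances are at most $\frac94\sum_{i>k}d_i$ on the left, by (6), and $\frac12\sum_{i>k}d_i$ on the right. Letting $k\to\infty$ proves the claim.

We also have
$$
\|Y\|=\sqrt n+\frac1{2\sqrt n}\sum_{j\le n}(E_j-1)+o_P(1).
$$
Since $F(\sqrt P)\to\rho$ in probability,
$$
\sqrt n(h(P)-h_0)=-2\sqrt n\,(F(\sqrt P)-\rho)=-2\big(F(Y)-\rho\|Y\|\big)+o_P(1).
$$
Substituting Lemma 4.1(b) and the two preceding expansions gives (8). ∎

**Proposition 4.4.** *If $\sigma>0$, then (9) and assertion (ii) hold.*

**Proof.** Put $V_n=\sqrt n(h(P)-h_0)-b_n-\Delta_n+2\xi$. By (8), $V_n-L_n\to0$ in probability. Its variance is bounded, by Theorem 3.4, so its mean is bounded too. It is therefore bounded in $L^2$, and $\mathbb E|V_n-L_n|\to0$.

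Let $\mathcal G_n$ be generated by $X_1,\dots,X_n$ and $(A_i)_{i\notin S}$. Given $\mathcal G_n$, the variables $G_i=Y_i^2$, $i\in S$, are independent and gamma with shapes $a_i=N_i+\gamma q_i$. For finite $I\subset S$, set
$$
L_{n,I}=n^{-1/2}\sum_{i\in I}\psi(i)(G_i-a_i),\qquad \sigma_I^2=\sum_{i\in I}p_i\psi(i)^2.
$$
Then $\limsup\mathbb E|L_n-L_{n,I}|\le(\sigma^2-\sigma_I^2)^{1/2}$.

Since $h(P)=2-2F(Y)/\|Y\|$, for almost every $G_i>0$ we have
$$
G_i\,\frac{\partial h(P)}{\partial G_i}=F(\sqrt P)P_i-\tau_i(Y)\sqrt{P_i}.
$$
Let $f$ be a $C^1$ function with $f$ and $f'$ bounded. Apply the gamma integration by parts formula $\mathbb E[(G-a)\varphi(G)]=\mathbb E[G\varphi'(G)]$ in each coordinate $i\in I$. Coordinates with $a_i=0$ contribute zero to both sides. We obtain
$$
\mathbb E[L_{n,I}f(V_n)\mid\mathcal G_n]=\mathbb E[\Sigma_nf'(V_n)\mid\mathcal G_n],\qquad \Sigma_n=\sum_{i\in I}\psi(i)\big(F(\sqrt P)P_i-\tau_i(Y)\sqrt{P_i}\big).
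$$
The variables $\Sigma_n$ are uniformly bounded. They tend in probability to $\sum_{i\in I}\psi(i)(\rho p_i-\sqrt{d_ip_i})=\sigma_I^2$.

Stein's bound [13, Chapter 3] states that the total variation distance between the law of an integrable variable $V$ and $N(0,\sigma^2)$ is at most
$$
C_\sigma\sup\big\{|\mathbb E[Vf(V)-\sigma^2f'(V)]|:f\in C^1,\ |f|\le1,\ |f'|\le1\big\}.
$$
Applied conditionally, it gives
$$
\mathbb E\,d_{TV}\big(\mathcal L(V_n\mid\mathcal G_n),N(0,\sigma^2)\big)\le C_\sigma\big(\mathbb E|V_n-L_{n,I}|+\mathbb E|\Sigma_n-\sigma^2|\big).
$$
Letting $n\to\infty$ and then $I\uparrow S$ shows that the left side tends to zero. Translating by $-2\xi$ and averaging over $(A_i)_{i\notin S}$ gives (9).

By (9), the Bernstein–von Mises property is equivalent to $b_n+\sigma Z-2\xi\Rightarrow\sigma Z$. Taking moduli of characteristic functions shows that this forces $\xi$ to be constant. The summands of $\xi$ are independent, so $\xi$ is constant exactly when $\gamma q_id_i=0$ for all $i\notin S$. In that case $\xi=0$, and the remaining requirement is $b_n\to0$. ∎

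**Lemma 4.5.** *(a) $\|\mathbb EU-z_n\|\to0$.*

*(b) There is a universal constant $C$ such that $\mathbb E\sup_{a\in\mathcal A}|\langle a,W\rangle|\le Cw(\mathcal A)$ for all $\mathcal A\subset\ell^2$.*

**Proof.** (a) Let $\nu=\nu_n$ be independent of everything else. Then $z_n=\mathbb EU^{(\nu)}$. By (4),
$$
0\le\mathbb EU_i^{(m+1)}-\mathbb EU_i^{(m)}\le\sqrt{2p_i/(m+1)}\le2\sqrt{2p_i}\,(\sqrt{m+1}-\sqrt m).
$$
Since $\mathbb E|\sqrt\nu-\sqrt n|\le1$, the $i$th coordinate of $\mathbb EU-z_n$ is at most $2\sqrt{2p_i}$ in absolute value. It tends to zero by (10) and Lemma 3.2. Dominated convergence proves (a).

(b) Multinomial counts are negatively associated [9]. In particular, $\mathbb E\prod f_i(N_i)\le\prod\mathbb Ef_i(N_i)$ for finitely many nonnegative functions that are all nondecreasing or all nonincreasing. For a finitely supported $a$ of constant sign, apply this to $f_i(N_i)=\mathbb E[e^{a_iW_i}\mid N_i]$. Conditional independence and the tail bound of Lemma 3.1(a) give
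$$
\mathbb Ee^{\langle a,W\rangle}\le\prod_i\mathbb Ee^{a_iW_i}\le e^{c\|a\|^2}
$$
with $c$ universal. Splitting a general $a\in\ell^2$ into its positive and negative parts, and using Cauchy–Schwarz and Fatou's lemma, gives the same bound with $2c$. Talagrand's comparison theorem [19, Section 8.6] states that a centred process with such sub-Gaussian increments has expected supremum at most a constant times the Gaussian width. Apply it to $\mathcal A\cup(-\mathcal A)$. ∎

**Proposition 4.6.** *Assertion (iii) holds.*

**Proof.** Put $c_n=\mathbb EF(U)-F(\mathbb EU)$, which is nonnegative by Jensen's inequality. By (3) and Lemma 4.5(a), $B_n-b_n=2c_n+o(1)$. This proves the first claim.

For each $\delta>0$, the two parts of Lemma 4.1 give
$$
c_n=F(U)-F(\mathbb EU)-\langle t^*,W\rangle+o_P(1)\le\sup_{t\in T_\delta}|\langle t-t^*,W\rangle|+o_P(1).
$$
By Lemma 4.5(b) and Markov's inequality, $\limsup c_n\le2Cw(T_\delta-t^*)$. So (C2) implies $c_n\to0$.

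Now let $\mathcal D$ be convex and $D\in\mathcal D$. Since $(D^*+\varepsilon D)/(1+\varepsilon)\in\mathcal D$,
$$
\sum_i\sqrt{p_i}\big(\sqrt{d_i+\varepsilon D(i)}-\sqrt{d_i}\big)\le\rho(\sqrt{1+\varepsilon}-1).
$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. With the convention $0/0=0$, Fatou's lemma gives
$$
\sum_{i\in S}D(i)/r_i\le\rho.\tag{11}
$$
As $b_n$ does not depend on the prior, we may take $\gamma=0$, so that $P$ is supported on $S$. By (11) and the arithmetic–geometric mean inequality,
$$
2\sum_i\sqrt{D(i)P_i}\le\rho+\sum_{i\in S}r_iP_i.
$$
Taking the supremum over $D$ yields
$$
\sqrt n(h(P)-h_0)\ge\sqrt n\sum_{i\in S}P_i\psi(i)=\Delta_n+L_n+o_P(1).
$$
Comparison with (8) gives $\liminf b_n\ge0$. ∎

This completes the proof of Theorem 4.2.

If $P_0\in\mathcal D$, then $t^*=u$, $\rho=1$ and $\sigma=0$, so a finer scale is needed. Put
$$
\mu_n=\sum_i\mu(np_i),\qquad v_n^2=\sum_iv(np_i),\qquad s_n^2=\sum_is(np_i).
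$$
All three are $\asymp K_n$, by Lemma 3.2. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.7.** *Let $P_0\in\mathcal D$ have infinite support, assume (C3), and let $Q$ and $\gamma$ be arbitrary. Let $\hat h_n$ be a posterior median of $h(P)$. Then $\sqrt nB_n\sim\mu_n$,*
$$
\sup_x\Big|\Pi_n\Big(\frac{n(h(P)-\hat h_n)}{v_n}\le x\Big)-\Phi(x)\Big|\to0\quad\text{in probability},
$$
*and*
$$
\frac{n\hat h_n-\sqrt nB_n}{s_n}\Rightarrow N(0,1).
$$

**Proof.** *Step 1: the effect of the family.* Put $R(y)=F(y)-\langle u,y\rangle$. By (7) and (3),
$$
\sqrt n\|Y\|h(P)=\Psi(Y)-2\sqrt nR(Y)+O_P(1),\qquad \sqrt nB_n=\mu_n-2\sqrt nR(z_n).\tag{12}
$$
Set
$$
M_n=\sup_{e\in\mathcal E}|\langle e,Y-z_n\rangle|,\qquad \kappa_n=\sup_{e\in\mathcal E}|\langle e,\beta_n\rangle|.
$$
Lemma 4.5 and $\|Y-U\|^2\le\sum A_i$ give $M_n=O_P(1)$. The vectors $\beta_n/\sqrt{K_n}$ are bounded and tend to zero coordinatewise, hence weakly. A set of finite width is totally bounded, by Sudakov's inequality [19]. Therefore $\kappa_n=o(\sqrt{K_n})$.

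By Lemma 4.1(a), with probability tending to one the suprema defining $R(Y)$ and $R(z_n)$ may be restricted to $T_\delta$. For $t=u+xe/\sqrt n\in T_\delta$, with $e\in\mathcal E$ and $x>0$,
$$
2\sqrt n\langle t-u,y\rangle=2x\langle e,y-\sqrt nu\rangle-x^2.
$$
For both $y=Y$ and $y=z_n$, this is negative when $x>2(M_n+\kappa_n)$, whereas $t=u$ gives zero. Hence, on that event,
$$
2\sqrt n\,|R(Y)-R(z_n)|\le4M_n(M_n+\kappa_n)=o_P(\sqrt{K_n}).
$$
The same identity gives $0\le2\sqrt nR(z_n)\le\kappa_n^2=o(K_n)$ for large $n$. Thus $\sqrt nB_n\sim\mu_n$.

*Step 2: the effect of the prior.* By Lemma 3.1(a) and $g(a)\le2a$,
$$
\mathbb E|\Psi(Y)-\Psi(U)|\le\gamma+2\sum_i\mathbb E\sqrt{A_i}\ \mathbb E|U_i-\sqrt{np_i}|\le7\gamma.
$$

*Step 3: Poissonization.* Fix $a>0$ and let $|m-n|\le a\sqrt n$, with $n$ large. If $X_{m+1}=i$ and $J=U_i^{(m+1)}-U_i^{(m)}$, then
$$
\Psi(U^{(m+1)})-\Psi(U^{(m)})=J^2+2J\,(U_i^{(m)}-\sqrt{np_i}).
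$$
The last factor has $L^2$ norm at most $\sqrt2+a$. By (4) and Cauchy–Schwarz,
$$
\mathbb E|\Psi(U^{(m+1)})-\Psi(U^{(m)})|\le\frac{C_a}{\sqrt n}\sum_i\sqrt{p_i\min(1,np_i)}.
$$
For any finite set $I$, the last sum is at most $|I|+\sqrt{P_0(I^c)K_n}$. It is therefore $o(\sqrt{K_n})$. Sum over these $m$, and use $\Pr(|\nu-n|>a\sqrt n)\le a^{-2}$. Since $a$ is arbitrary, $\Psi(U)-\Psi(U^{(\nu)})=o_P(\sqrt{K_n})$.

*Step 4: the two central limit theorems.* The right side of the first identity in (12) is $O_P(K_n)$. Multiplying it by $\sqrt n/\|Y\|$ changes it by $O_P(K_n/\sqrt n)=o_P(\sqrt{K_n})$. Steps 1–3 thus give
$$
nh(P)=\sqrt nB_n+\sum_i(\chi_i-\mathbb E\chi_i)+o_P(\sqrt{K_n}),\qquad \chi_i=(U_i^{(\nu)}-\sqrt{np_i})^2.\tag{13}
$$
Let $\tilde N_i$ be the counts of $X_1,\dots,X_\nu$. The pairs $(\tilde N_i,\chi_i)$ are independent and distributed as $(\nu_{np_i},\zeta_{np_i})$. Split the sum in (13) as $S_n'+S_n''$, where
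$$
S_n'=\sum_i\big(\mathbb E[\chi_i\mid\tilde N_i]-\mathbb E\chi_i\big),\qquad S_n''=\sum_i\big(\chi_i-\mathbb E[\chi_i\mid\tilde N_i]\big).
$$
By Lemma 3.2, $\sum_i\mathbb E\chi_i^k=O(K_n)$ for $k=3,4$. Lyapunov's theorem gives $S_n'/s_n\Rightarrow N(0,1)$.

Given $\mathcal F=\sigma(\nu,X_1,X_2,\dots)$, the terms of $S_n''$ are independent and centred. The sum of their conditional variances has mean $v_n^2$ and variance $O(K_n)$, so its ratio to $v_n^2$ tends to one in probability. The sum of their conditional absolute third moments is $O_P(K_n)$. By the Berry–Esseen inequality, the conditional distribution function of $S_n''/v_n$ tends uniformly to $\Phi$, in probability.

By (13), the same holds for $(nh(P)-\sqrt nB_n-S_n')/v_n$. The law of $P$ given $\mathcal F$ is $\Pi_n$, and $S_n'$ is $\mathcal F$-measurable. Hence $n\hat h_n=\sqrt nB_n+S_n'+o_P(v_n)$, and both limits follow. ∎

## 5. Examples

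In this section $P_0$ has full support. Then $\xi=0$, and $\sigma^2=h_0(1-h_0/4)$ is positive whenever $h_0>0$. In that case, by (9), the equal-tailed credible interval of level $2\Phi(z)-1$ has frequentist coverage
$$
\Phi(z-b_n/\sigma)-\Phi(-z-b_n/\sigma)+o(1).\tag{14}
$$

### 5.1. A single distribution

**Corollary 5.1.** *Let $\mathcal D=\{D\}$ and $P_0\ne D$. The Bernstein–von Mises property holds if and only if (1) holds. It holds at every fully supported $P_0\ne D$ if and only if $\sum\sqrt{d_i}<\infty$.*

**Proof.** Let $\omega(x)$ be the finite sum in (1). By Lemma 3.2,
$$
B_n=2\sum_i\sqrt{d_i}\,\beta(np_i)\asymp\sum_{k\ge0}\omega(2^{-k})\,2^{-|k-\log_2n|/2}.
$$
This tends to zero exactly when $\omega(2^{-k})\to0$, which is equivalent to (1). Theorem 4.2 gives the first claim.

If $\sum\sqrt{d_i}<\infty$, then (1) holds. Otherwise, partition the sample space into finite blocks $I_k$ with $\sum_{I_k}\sqrt{d_i}\ge1$. Put $p_i=\pi_k/|I_k|$ on $I_k$, where the $\pi_k$ are positive, sum to one and satisfy $\pi_1\ne D(I_1)$. Then $\omega(\pi_k/|I_k|)\ge1$ for every $k$, so (1) fails. ∎

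For example, let $p_i=ai^{-s}$ and $d_i=ci^{-\alpha}$ for $i\ge1$, with distinct $s,\alpha>1$. If $\alpha>2$, credible intervals are asymptotically exact. If $\alpha\le2$, a Riemann sum, dominated by means of Lemma 3.2, gives
$$
B_n\sim2\sqrt c\,(an)^{(2-\alpha)/(2s)}\int_0^\infty x^{-\alpha/2}\beta(x^{-s})\,dx.
$$
For $\alpha<2$, the coverage (14) therefore tends to zero. This happens even when $s>2$ and $Q=P_0$, so that the theorem of [18] applies to $P$ itself.

At $\alpha=2$ the constant can be computed. Since $g(x+1)-g(x)=g(x)/(2x)$ for $x>0$, we have $\frac d{d\lambda}\mathbb Eg(\nu_\lambda+1)=\mathbb Eg(\nu_\lambda)/(2\lambda)$. Hence, by Lemmas 3.1(b) and 3.2,
$$
\int_0^x\frac{\beta(\lambda)}\lambda\,d\lambda=2\sqrt x-2\mathbb Eg(\nu_x+1)+2g(1)\longrightarrow\sqrt\pi.
$$
As $c=6/\pi^2$, the drift converges: $b_n\to(2/s)\sqrt{6/\pi}$.

### 5.2. Composite models

**Corollary 5.2.** *Let $\mathcal D$ be any convex family, and suppose that $h_0>0$ is attained at $D^*=(d_i)$. If (1) holds, and in particular if $\sum\sqrt{d_i}<\infty$, then the Bernstein–von Mises property holds in total variation.*

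**Proof.** Inequality (11) uses only that $D^*$ is a minimizer. It shows that every $t\in T$ vanishes where $d_i=0$, and that
$$
\sum_{d_i>0}(t_i-t_i^*)^2/r_i\le2(\rho-\langle t,u\rangle).
$$
Minimizing sequences therefore converge to $t^*$ coordinatewise. All these vectors have norm one, so the convergence holds in $\ell^2$, and (C1) follows. Finally, $B_n\le2\langle t^*,\beta_n\rangle\to0$ by (1), so Theorem 4.2(iii) gives $b_n\to0$. ∎

For instance, the Poisson mixtures with mixing distribution on a fixed compact interval form a compact convex family whose members have summable square roots. The corollary applies at every fully supported $P_0$ outside this family.

Consider now the Poisson family $\{D_\theta:\theta\ge0\}$ used in [12]. We have $H(D_\theta,D_{\theta'})=2-2e^{-(\sqrt\theta-\sqrt{\theta'})^2/2}$, and $H(P_0,D_\theta)\to2$ as $\theta\to\infty$. So (C1) and (C2) hold whenever the closest Poisson law is unique, and then $B_n\le2\langle t^*,\beta_n\rangle\to0$. The Bernstein–von Mises property thus holds at every such non-Poisson $P_0$, however heavy its tail.

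If $P_0$ is itself Poisson with positive mean, the family is a smooth curve near $u$ and Theorem 4.7 applies. Stirling's formula gives $K_n\sim\log n/\log\log n$. Since $p_{i+1}/p_i\to0$, the cells with $np_i$ below any fixed level contribute $O(1)$ to $K_n$. Lemma 3.2 then gives
$$
\mu_n\sim K_n/2,\qquad v_n^2\sim3K_n/8,\qquad s_n^2\sim K_n/8.
$$
The posterior is centred near $\log n/(2n\log\log n)$, and the ratio of its centre to its spread tends to infinity. A posterior concentrated away from zero is therefore not in itself evidence against the model, in contrast with the reading suggested in [12, Section 5.2]. Its position must be compared with $B_n/\sqrt n$.

## 6. Conclusion and extension

The consistency theorem of [12] has been strengthened to finite-sample bounds for every family and to limit laws under both incorrect and correct specification. No tail condition on the truth or the prior is needed. Theorem 4.2 identifies the only two obstructions to the Bernstein–von Mises property: the drift $b_n$, and prior mass on cells that are charged by the closest model but not by the truth.

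Some separation condition is needed for (9). With two equidistant closest points, $h(P)$ can be the minimum of two distinct asymptotically Gaussian variables. For families that fail (C2), the limit law and the criterion of Theorem 4.2(ii) remain valid, but we have only bounds on $b_n$ in terms of $B_n$. Evaluating this drift for shape-constrained families would be a natural next step.
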